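# The Exchange Rate Between Readings and Settings in Sparse Product Pure Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can one experiment be cheap in both readings and settings? We consider the sparse product model of Peng and Yang, with $K\ge s^2$ blocks of which at most $s$ have nonzero, signed effects. The number of labels, the normalized noise level, the confidence and the number $B$ of batches are fixed, and $s$ is large. Up to constant factors, and subject to the query capacity, budgets of $rs$ readings and $dK$ settings with $r,d\ge1$ suffice exactly when
$$\min\{r,d\}^B\,\log\Big(1+\frac{\max\{r,d\}}{\min\{r,d\}}\Big)\gtrsim\log s .$$
At unrestricted capacity, one batch attains $O(s)$ readings, and one batch attains $O(K)$ settings. With any fixed number of batches, however, attaining either order multiplies the other cost by a power of $s$. Attaining both requires $\Omega(\log\log s)$ batches. The frontier also gives the minimax reading cost at every capacity. At capacity $K/s$ this cost is $\Theta(s(\log s)^{1/B})$.

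## 1. Introduction

A pooled reading near zero invites the learner to drop the pool. When effects have both signs, a few dropped pools contain effects that cancelled. Searching for them takes another pass over the dropped blocks, and that pass has cancellations of its own. Small pools make cancellation rare but need many readings. Large overlapping pools need few readings but change each block many times.

Peng and Yang [1] measure these two expenses separately. Their model has $K$ blocks with $m$ nonbaseline labels each, at most $s$ active blocks, and queries that change at most $b$ blocks. On the benchmark $K=s^2$, $b\le s$, $m=s^{\Theta(1)}$, they determine the minimax numbers of readings and settings for $B$ batches, and one algorithm attains both. We ask whether the two costs can conflict, and at what rate one can then be exchanged for the other.

We answer this for $K\ge s^2$, with the number of labels, the noise level, the confidence and $B$ held fixed. Put $N=Km$ and
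$$\Phi_B(r,d)=\min\{r,d\}^B\log\Big(1+\frac{\max\{r,d\}}{\min\{r,d\}}\Big).$$
Theorem 1 shows that the frontier for $rs$ readings and $dN$ settings is the curve $\Phi_B(r,d)\asymp\log s$. It is symmetric in the two resources, and feedback raises only the scarcer one to the power $B$. At $b=K$ the following pairs lie on it.

| Readings | Settings |
|---|---|
| $\Theta(s)$ | $N s^{\Theta(1)}$ |
| $\Theta(s(\log s)^{1/B})$ | $\Theta(N(\log s)^{1/B})$ |
| $s^{1+\Theta(1)}$ | $\Theta(N)$ |

Counting possible outputs cannot give these lower bounds. Any label is correct in an inactive block, so the learner is not required to find the support. We show that choosing the signs correctly still forces a linear experiment to collect order $s\log s$ nats. We then show that, when settings are scarce, cancellation keeps a typical cell under suspicion through every batch.

### 1.1. Related work

In our range, with $m\ge2$, the general bounds of [1] give setting cost $\Theta(K)$ and place the reading cost between $\Omega(K/b+s/\log s)$ and $O(K)$. For $b=K$, their appendix gives an adaptive algorithm with $O(s\log s)$ readings. Maiti, Xu and Jamieson [2] study adaptivity for linear action sets, including products, without a setting cost.

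Sparse group testing restricts the number of tests per item or the size of a pool [3, 4, 5]. Its Boolean responses cannot cancel. A cap on each item also differs from a total budget, which feedback can move to the surviving candidates.

For stable sparse recovery by real matrices, Indyk, Price and Woodruff [6] repeatedly shrink a candidate set to make later measurements more informative. Price and Woodruff [7] and Kamath and Price [8] bound the factor by which one round can increase the learner's information. The latter obtain $\Omega(s\log^{1/B}(K/s))$ measurements for small $s$. Our filter and our first batch lower bound follow these ideas. Those papers do not charge for nonzero matrix entries. We know of no earlier counterpart to our second batch lower bound, or to the two-cost frontier.

Without noise or a setting budget, $O(s\log K/\log s)$ subset sums determine an $s$-sparse real vector [9]. Choi and Kim [10] used Littlewood–Offord inequalities for problems of this kind. Our dense codes combine that method with the expander analysis of Berinde et al. [11].

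The back-and-forth walk in Lemma 5 is due to Sağlam [12], who used it for the Hamming distance problem. The choice of a stable window in Lemma 6 is the pinning argument of Montanari [13] and Raghavendra and Tan [14].

## 2. Model and performance criteria

We use the model of [1]. A query $x\in\{0,\dots,m\}^K$ has at most $b$ nonzero coordinates and returns
$$Y=\mu_0+\sum_{i=1}^K\theta_{i,x_i}+\xi,\qquad\theta_{i,0}=0 .$$
A *cell* is a block together with a nonbaseline label. The effects are arbitrary real numbers that vanish outside an unknown set $S$ of at most $s$ blocks. Given the history and the current plan, $\xi$ is centered and sub-Gaussian with known proxy $\sigma^2$.

An algorithm is *PAC* if, on every instance, its output $\widehat x\in\{0,\dots,m\}^K$ satisfies
$$\sum_i\big(\max_a\theta_{i,a}-\theta_{i,\widehat x_i}\big)\le\varepsilon$$
with probability at least $1-\delta$. In a $B$-batch algorithm, all queries of a batch are chosen before any of them is read.

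The reading count $T$ is the number of queries. The setting count $C_T\le bT$ is their total number of nonzero coordinates. The *costs* of an algorithm are the worst-instance expectations of these counts, and $T_B^*$ and $C_B^*$ are their separate infima.

Write $N=Km$, $n_b=N/b$ and $\chi=\sigma^2s^2/\varepsilon^2$. Throughout,
$$K\ge s^2,\qquad 1\le b\le K,\qquad m\ge1,\qquad \delta\le1/16,$$
and $s$ is sufficiently large. Logarithms are natural. We place no limit on running time.

## 3. Main results

**Theorem 1 (Frontier of the two costs).** Fix $B,m,\chi,\delta$. There are constants $c,C>0$, depending only on them, such that the following hold for all $r,d\ge1$.

(a) If a $B$-batch PAC algorithm has reading cost at most $rs$ and setting cost at most $dN$, then $\Phi_B(r,d)\ge c\log s$.

(b) If $\Phi_B(r,d)\ge\log s$ and $dN\le brs$, then some $B$-batch PAC algorithm has $T\le Crs$ and $C_T\le CdN$ on every path.

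The lower bound holds without fixing $m$ or $\chi$.

**Theorem 2 (Two limits on feedback).** Suppose a $B$-batch algorithm is PAC under independent Gaussian noise with $\mu_0=0$, and has costs at most $rs$ and $dN$. Then $r\ge c$. If $r,d\ge1$, then also
$$(Cr)^B\log(2+d/r)\ge\log s,\tag{1}$$
$$C_B'\,d^{B-1}\big\{d\log(2+r/d)+\log\log s\big\}\ge\log s.\tag{2}$$
Here $c,C>0$ are absolute constants and $C'_B$ depends only on $B$.

Theorem 1(a) follows from (1) when $r\le d$. When $d\le r$, either $d^B\ge\log s$ and the claim is immediate, or $d^{B-1}\log\log s=o(\log s)$ and (2) applies.

The side conditions in Theorem 1 lose only constants. The function $\Phi_B$ is homogeneous of degree $B$, the reading cost is $\Omega(s)$, and $C_T\le bT$. The setting cost is $\Omega(N)$ by the coverage argument of [1]: effects $2\varepsilon$ and $-2\varepsilon$ at a single cell look alike until that cell is set. On the zero instance, each cell is therefore set with probability at least $1-2\delta$.

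**Corollary 3 (Reading cost at every capacity).** For fixed $B,m,\chi,\delta$, we have $C_B^*=\Theta(N)$ and
$$T_B^*=\Theta\left(\max\{s,n_b\}\Big(1+\frac{\log s}{1+|\log(n_b/s)|}\Big)^{1/B}\right).$$

*Proof.* For $y\ge1$, define $r,d\ge1$ by $rs=dn_b=y\max\{s,n_b\}$. Then $dN=brs$, so reading cost at most $rs$ implies setting cost at most $dN$. Moreover,
$$\Phi_B(r,d)\asymp y^B\big(1+|\log(n_b/s)|\big).$$
Both parts of Theorem 1, together with $T_B^*=\Omega(\max\{s,n_b\})$, give the formula. For $C_B^*$, take $d=1$ and $r$ large in part (b). ∎

**Corollary 4 (When the optima conflict).** Fix $m,\chi,\delta$, and in (a) and (b) also fix $B$.

(a) If $n_b\ge s^{1+\alpha}$ for a fixed $\alpha>0$, one algorithm attains both minimax orders. If $n_b\le s^{1+o(1)}$, none does.

(b) Let $b=K$. For each large constant $d$, the least reading cost with setting cost at most $dN$ is $s^{1+\Theta(d^{-B})}$. For each large constant $r$, the least setting cost with reading cost at most $rs$ is $Ns^{\Theta(r^{-B})}$.

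(c) Reading cost $O(s)$ and setting cost $O(N)$ together require $B=\Omega(\log\log s)$.

*Proof.* For the first claim in (a), take $y$ constant in the preceding proof. In the second case $T_B^*=s^{1+o(1)}$, whereas $d=O(1)$ forces $r\ge s^{\Omega(1)}$ by Theorem 1(a). For (b), solve $\Phi_B(r,d)\asymp\log s$ for the larger variable. Part (c) follows from (1). ∎

## 4. Where the powers enter

This section proves Theorem 2.

### 4.1. A Poisson prior

Let $\Omega$ be the set of $2N$ signed cells, and write $-a$ for $a$ with its sign reversed. Put $k=s/10$ and $\lambda=k/|\Omega|$. Let $\Pi$ be a Poisson process on $\Omega\times[0,1]$ in which each signed cell receives points at rate $\lambda$. The second coordinate of a point is its *mark*. Each point adds $2\varepsilon$ or $-2\varepsilon$ to its cell, according to its sign. With probability at least $1-k^2/(2K)-o(1)\ge0.99$, there are at most $s$ points and they lie in distinct blocks.

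Given an output, call a signed cell *wrong* if it is positive and not selected, or negative and selected. The set $W$ of wrong cells contains exactly one of $a,-a$ for each $a$. On the event above, a single point in $W$ makes the loss exceed $\varepsilon$.

Abort the algorithm before any batch that would exceed $\bar T=100rs$ readings or $100dN$ settings in total. Then fix its seed and its noise tape by averaging. Since $1/16+0.03<0.1$, we obtain a deterministic rule that sees exact sums, always obeys both caps, and satisfies
$$\mathbb P\{\Pi\text{ has no point in }W\}\ge0.9.\tag{3}$$

A *configuration* is a vector $v\in\mathbb Z_{\ge0}^\Omega$, with total count $|v|$. For a zero-one matrix $A$ whose columns are indexed by cells, let $Aa$ be the column of $a$ multiplied by its sign. Put $Av=\sum_av(a)Aa$.

Let $A_j$ consist of the rows asked in the first $j$ batches, and let $\tau_j=A_j\Pi$ be the transcript. The matrix $A_j$ is determined by $\tau_{j-1}$. The *exposure* $\|A_ja\|_1$ has average at most $\bar D=100d$ over $a\in\Omega$, on every path.

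Each value of $\tau_j$ is equivalent to one fixed linear system for $\Pi$. Given $\tau_j$ and the points in some region, the remaining points therefore form a Poisson process conditioned on a linear system. The region may be chosen using $\tau_j$ and points already revealed.

We record four tools. Let $P_\beta$ be the law of independent Poisson counts with means $\beta(a)$, and let $\pi$ be the law of $Av$ under $P_\beta$. The identity $(v(a)+1)P_\beta(v+a)=\beta(a)P_\beta(v)$ gives
$$\mathbb E_{P_\beta}[v(a)\mid Av=z]=\beta(a)\,\frac{\pi(z-Aa)}{\pi(z)}.\tag{4}$$
For any law $Q$ and function $f$, the variational formula for relative entropy gives
$$\mathbb E_Q\sum_af(a)v(a)\le\mathrm{KL}(Q\Vert P_\beta)+\sum_a\beta(a)\big(e^{f(a)}-1\big).\tag{5}$$
If $z$ is a function of $v\sim Q$, then
$$\mathbb E\,\mathrm{KL}\big(Q(\cdot\mid z)\,\Vert\,P_\beta\big)=\mathrm{KL}(Q\Vert P_\beta)+H(z).\tag{6}$$

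Finally, put $\varphi(p,q)=p\log(1+q/p)+q\log(1+p/q)$. This function is symmetric, concave, increasing and homogeneous of degree one. It satisfies
$$\varphi(p,q)\le p\{1+\log(1+q/p)\},\qquad\varphi(e^gp,q)\le\varphi(p,q)+gq\quad(g\ge0).$$
Geometric laws maximize entropy at a given mean, so $q$ nonnegative integer variables with total mean $p$ have entropy at most $\varphi(p,q)$. Apply this to the numbers of positive and negative points in each row. If $A$ is $\mathcal F$-measurable and has $T'$ rows, concavity gives
$$H(Av\mid\mathcal F)\le\varphi\Big(\mathbb E\sum_av(a)\|Aa\|_1,\ 2\,\mathbb ET'\Big).\tag{7}$$
The same count, applied to the transcript padded with zeros, gives
$$H(\tau_B)\le\varphi(k\bar T,2\bar T)=O(rs\log s).\tag{8}$$

### 4.2. Correct signs require order $s\log s$ nats

**Lemma 5 (Reflection).** Let $G=-G\subseteq\Omega$, and let $W\subset G$ contain one element of each pair $a,-a$. Let $v$ have independent Poisson$(\lambda)$ counts on $G$. If $\mathbb P\{Av=z\}=e^{-J}$, then for $n_0\ge2$,
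$$\mathbb P\{v(W)=0,\ |v|\ge n_0\mid Av=z\}\le77\,e^{2J/n_0}/n_0 .$$

*Proof.* Let $X_1,X_2,\dots$ be independent copies of $Aa$, with $a$ uniform on $G\setminus W$. Let $S_i$ be their partial sums, and put
$$g_n=\mathbb P\{S_n=z\},\qquad g_n'=\mathbb P\{S_{n+1}-X_{n+2}=z\}.$$
We first show that $g_n'\ge g_n^{1+2/n}$.

Assume $g_n>0$ and condition on $S_n=z$. The resulting bridge is a Markov chain. Let $f_i$ be the mean relative entropy of its $i$th increment given $S_{i-1}$, with respect to the original step law. Define $b_i$ in the same way given $S_i$. The chain rule, applied forwards and backwards, gives
$$\sum_if_i=\sum_ib_i=\log(1/g_n).$$
Choose $i$ with $f_i+b_i\le(2/n)\log(1/g_n)$.

Run the bridge to time $i$, take one step of its reverse kernel, and then run it forward from time $i-1$. After the reverse step, the position has the bridge's law at time $i-1$, so the new walk ends at $z$. Its $n+2$ increments, one of which is subtracted, have relative entropy $\log(1/g_n)+f_i+b_i$ with respect to independent increments. Their law is supported on an event whose probability under independent increments is $g'_n$. Hence $\log(1/g_n')\le(1+2/n)\log(1/g_n)$, as claimed.

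Put $h=\lambda|W|$. Let $w_n$ be the probability that $Av=z$, $|v|=n$ and $v(W)=0$. Let $w_n'$ be the probability that $Av=z$, $|v|=n+2$ and $v(W)=1$. Then
$$w_n=e^{-2h}\frac{h^n}{n!}g_n\le\Big(\frac{eh}n\Big)^ng_n,\qquad w_n'=e^{-2h}\frac{h^{n+2}}{(n+1)!}g_n' .$$
Consequently,
$$w_n'\ge w_n\frac{h^2g_n^{2/n}}{n+1}\ge\frac n{15}\,w_n^{1+2/n}.$$

Indices $n\ge n_0$ with $w_n\le e^{-J}n^{-2}$ contribute at most $2/n_0$ to the conditional probability. For the other indices, $n^{4/n}<5$ gives $w_n\le75e^{2J/n_0}w_n'/n_0$. Since $\sum_nw_n'\le e^{-J}$, the lemma follows. ∎

### 4.3. Few readings limit what is learned about active cells

We reveal the points in heavily exposed cells and track the information about the rest. Start with $G_0=\Omega$ and $I_0=0$. For $j\ge1$ put
$$g_j=20B(1+I_{j-1}),\qquad G_j=\{a\in G_{j-1}:\|A_ja\|_1\le\bar De^{g_j}\}.$$
The set $G_j$ is symmetric and determined by $\tau_{j-1}$.

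Let $\mathcal H_j$ be generated by $\tau_j$ and the counts outside $G_j$. Given $\mathcal H_j$, the counts on $G_j$ are Poisson counts conditioned on a linear system. Write $e^{-J_j}$ for the unconditioned probability of that system. Thus $J_j$ is the relative entropy of the conditional law from the Poisson law. Set $I_j=\mathbb EJ_j/k$.

We have $|G_{j-1}\setminus G_j|\le e^{-g_j}|\Omega|$. Apply (5), given $\mathcal H_{j-1}$, with $f=g_j$ on this set and $f=0$ elsewhere. This gives
$$\mathbb E\,\Pi(G_{j-1}\setminus G_j)\le\frac{kI_{j-1}+k}{g_j}=\frac k{20B}.\tag{9}$$

By the chain rule, revealing these counts and restricting to $G_j$ does not increase the mean relative entropy. Let $t_j$ be $2/k$ times the expected number of rows in batch $j$, so that $\sum_jt_j\le2000r$. Applying (6) and (7) to the new rows gives
$$I_j\le I_{j-1}+\varphi(\bar De^{g_j},t_j)\le I_{j-1}+20Bt_j(1+I_{j-1})+\varphi(\bar D,t_j).$$
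Iterate this inequality and use the arithmetic–geometric mean inequality:
$$1+I_B\le\big\{1+20Bt_1+B\varphi(\bar D,2000r)\big\}\prod_{j=2}^B(1+20Bt_j)\le(Cr)^B\log(2+d/r).$$

By (9) and Markov's inequality, more than $k/4$ points lie outside $G_B$ with probability at most $1/5$. Also $\mathbb P\{J_B>5kI_B\}\le1/5$ and $\mathbb P\{|\Pi|<3k/4\}\le1/10$. Together with (3), these bounds show that with probability at least $0.4$ there is no wrong point, $G_B$ contains at least $k/2$ points, and $J_B\le5kI_B$.

Lemma 5, applied given $\mathcal H_B$, now yields $0.4\le154e^{20I_B}/k$. Thus $I_B=\Omega(\log s)$, which proves (1).

The same final step with $\Omega$ in place of $G_B$ shows that $H(\tau_B)=\Omega(s\log s)$. By (8), $r\ge c$.

### 4.4. Few settings limit what is learned about inactive cells

Let $Z(a)$ be $4/\lambda$ times the number of points at $a$ with marks in $(3/4,1]$. For $t\le3/4$, let $\mathcal F_{j,t}$ be generated by $\tau_j$ and the points with marks at most $t$. Define
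$$L_{j,t}(a)=\mathbb E[Z(a)\mid\mathcal F_{j,t}].$$
Given $\mathcal F_{j,t}$, points at $a$ have intensity $\lambda L_{j,t}(a)$ at every mark above $t$. By (4) this intensity is positive, because the unrevealed points can produce any integer combination of the columns.

In the expectations below, an unsummed $a$ is uniform on $\Omega$ and independent of $\Pi$. Put
$$V_j(t,u)=\mathbb E\min\{1,e^uL_{j,t}(a)\}.$$
If $V_j(t,u)$ is near one, the transcript has reduced the intensity of a typical signed cell by a factor of at most about $e^u$. By Jensen's inequality, $V_j$ is nonincreasing in $t$.

Write $\psi(y)=y\log y-y+1$ and $\Gamma_j=\mathbb E\psi(L_{j,3/4}(a))$. Apply (5), given $\mathcal F_{j,3/4}$, to the unrevealed counts with $f=\log L_{j,3/4}$. Their mean relative entropy from the prior is at most $H(\tau_j)$. Hence (8) gives
$$\Gamma_0=0,\qquad\Gamma_j\le4H(\tau_j)/k=O(r\log s).\tag{10}$$

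**Lemma 6 (Cancellation survives a batch).** Let $j<B$, $u\ge0$, $\gamma>0$ and $0\le t\le3/4-\gamma$. Then
$$V_{j+1}(t,u')\ge V_j(t+\gamma,u)-10\gamma,$$
where
$$u'=C_\gamma\,d\,\{u+\log(2+r/d)+\log(1+\Gamma_j)\}$$
and $C_\gamma$ depends only on $\gamma$.

*Proof.* We select a small family of points that is nearly Poisson and uniform on lightly exposed cells. Its row sums have little entropy. We deduce that the family can absorb one more point at $a$, and so conceal a point at $-a$.

*Step 1: a stable window.* Put $\ell=\gamma e^{-u}$. Divide $[t,t+\gamma]$ into $\lceil1+\Gamma_j/(\gamma\ell)\rceil$ intervals of equal length $\eta$. The function $t'\mapsto\mathbb E\psi(L_{j,t'}(a))$ is nondecreasing, with values in $[0,\Gamma_j]$. On one of these intervals, say $[t_0,t_0+\eta]$, it therefore increases by at most $\gamma\ell$.

Write $\mathcal F=\mathcal F_{j,t_0}$, $L=L_{j,t_0}$, $A=A_{j+1}$ and $D=\bar D/\gamma$. The set
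$$G=\{a:L(a)\ge\ell,\ \|Aa\|_1\le D\}$$
is $\mathcal F$-measurable. Since $\min\{1,e^uL\}\le\gamma+\mathbf 1\{L\ge\ell\}$ and the average exposure is at most $\bar D$,
$$\mathbb P\{a\in G\}\ge V_j(t+\gamma,u)-2\gamma.\tag{11}$$

*Step 2: a nearly Poisson family.* For $a\in G$, let $v(a)$ count the points at $a$ with marks in $(t_0,\,t_0+\eta\ell/L(a)]$. Set $v=0$ off $G$. Put
$$\nu=\lambda\eta\ell,\qquad\beta(a)=\nu/L(a),\qquad n=\nu|\Omega|=k\eta\ell .$$
Without the linear conditioning, these counts would have law $P_\beta$ on $G$. Their actual law $Q$ given $\mathcal F$ has mean $\nu$ at every $a\in G$.

Let $L'(a)=\mathbb E[Z(a)\mid\mathcal F,v]$ and $X(a)=L'(a)/L(a)$. Since $\sigma(\mathcal F,v)\subseteq\mathcal F_{j,t_0+\eta}$,
$$\mathbb E[L(a)\psi(X(a))]=\mathbb E\psi(L'(a))-\mathbb E\psi(L(a))\le\gamma\ell .$$
As $L\ge\ell$ on $G$, it follows that
$$\mathbb E[\mathbf 1_G(a)\psi(X(a))]\le\gamma.\tag{12}$$

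Given $\mathcal F$, the points with marks above $t_0$ are conditioned to have a prescribed image $y$ under $A_j$. Let $\pi_0$ be the unconditioned law of the image of those points that are not counted by $v$. Then $Q(v)$ is proportional to $P_\beta(v)\pi_0(y-A_jv)$. By (4),
$$L'(a)=\frac{\pi_0(y-A_jv-A_ja)}{\pi_0(y-A_jv)}.$$
Therefore
$$(v(a)+1)\,Q(v+a)=\nu X(a)\,Q(v)\qquad(a\in G).\tag{13}$$

Let $P_\nu$ have constant mean $\nu$ on $G$. Wu's logarithmic Sobolev inequality [15] states that, for a positive density $F=Q/P_\nu$,
$$\mathrm{KL}(Q\Vert P_\nu)\le\nu\sum_{a\in G}\mathbb E_Q\,\psi\big(F(v+a)/F(v)\big).$$
By (13), the ratio here equals $X(a)$. Hence (12) gives $\mathbb E\,\mathrm{KL}(Q\Vert P_\nu)\le\gamma n$.

*Step 3: adding one point.* Put $z=Av$. Let $\pi$ be the law of $Av$ under $P_\beta$, and define
$$R(a)=\pi(z-Aa)/\pi(z)\qquad(a\in\Omega).$$
By (6), (7) and Step 2,
$$\mathbb E\,\mathrm{KL}\big(Q(\cdot\mid z)\,\Vert\,P_\nu\big)\le n\{\gamma+\varphi(D,2\bar T/n)\}.$$

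The matrix $A$ contains the rows of $A_j$, so $Q/P_\beta$ is a function of $z$. Thus $Q(\cdot\mid z)=P_\beta(\cdot\mid z)$. For $a\in G$, equation (4) gives $\mathbb E[v(a)\mid\mathcal F,z]=\beta(a)R(a)$, and hence $\mathbb E[R(a)\mid\mathcal F]=L(a)$.

Apply (5) to $Q(\cdot\mid z)$ and $P_\nu$ with $f=\log_+R$. Since $e^f-1\le R$ and $\mathbb EL(a)=1$,
$$\mathbb E\sum_{a\in G}v(a)\log_+R(a)\le nI,\qquad I=2+\varphi(D,2\bar T/n).$$
Use (13) to replace $v$ by $v+a$ in the term indexed by $a$. This turns $R(a)$ into $\pi(z)/\pi(z+Aa)=1/R(-a)$. Dividing by $n$ gives
$$\mathbb E\big[\mathbf 1_G(a)\,X(a)\log_+(1/R(-a))\big]\le I.\tag{14}$$

Since $\psi(1/2)>1/7$, inequality (12) shows that $\mathbb P\{a\in G,\ X(a)<1/2\}\le7\gamma$. By (14),
$$\mathbb P\{a\in G,\ X(a)\ge1/2,\ R(-a)<e^{-2I/\gamma}\}\le\gamma .$$
Combine these two bounds with (11). Because $-a$ is also uniform,
$$\mathbb P\{R(a)\ge e^{-2I/\gamma}\}\ge V_j(t+\gamma,u)-10\gamma.\tag{15}$$

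*Step 4: returning to the transcript.* Given $\mathcal F_{j+1,t_0}$, the points with marks above $t_0$ have a prescribed image $y'$ under $A$. Let $\pi_1$ be the unconditioned law of the image under $A$ of those not counted by $v$. By (4), for every $a\in\Omega$,
$$L_{j+1,t_0}(a)=\frac{\sum_{z'}\pi(z'-Aa)\,\pi_1(y'-z')}{\sum_{z'}\pi(z')\,\pi_1(y'-z')}\ge\mathbb E[R(a)\mid\mathcal F_{j+1,t_0}].$$
The inequality discards the terms with $\pi(z')=0$. Jensen's inequality and (15) now give
$$V_{j+1}(t,2I/\gamma)\ge V_{j+1}(t_0,2I/\gamma)\ge V_j(t+\gamma,u)-10\gamma .$$

Finally, $1/(\eta\ell)\le2\gamma^{-4}(1+\Gamma_j)e^{2u}$, so $\bar T/n=O_\gamma\big(r(1+\Gamma_j)e^{2u}\big)$. The bound $\varphi(D,q)\le D\{1+\log(1+q/D)\}$ then shows that $2I/\gamma\le u'$. ∎

*Proof of (2).* Take $\gamma=1/(100B)$. Start from $V_0(3/4,0)=1$ and apply Lemma 6 once for each batch.

Since $\Gamma_0=0$, the first application gives $u_1=O_B(d\log(2+r/d))$. For the later applications, use (10) and the inequality $\log r\le d\log(1+r/d)$. We obtain $V_B(t,u_B)\ge0.9$ for all $t\le1/2$, with
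$$u_B=O_B\big(d^{B-1}\{d\log(2+r/d)+\log\log s\}\big).$$

Let $\zeta$ be the smallest mark of a wrong point, with $\zeta=\infty$ if there is none. The set $W$ is determined by $\tau_B$. In the filtration $(\mathcal F_{B,t})_t$, wrong points therefore arrive with intensity $\lambda\sum_{a\in W}L_{B,t}(a)$. Stopping their count at $\min\{\zeta,1/2\}$ gives
$$\begin{aligned}
1&\ge\int_0^{1/2}k\,\mathbb E\big[\mathbf 1\{\zeta>t\}\,\mathbf 1_W(a)\,L_{B,t}(a)\big]\,dt\\
&\ge ke^{-u_B}\int_0^{1/2}\Big\{\tfrac12\mathbb P\{\zeta>t\}-\big(1-V_B(t,u_B)\big)\Big\}\,dt .
\end{aligned}$$
By (3), the last integrand is at least $0.35$. Hence $u_B\ge\log(k/6)$. This proves (2) and completes Theorem 2. ∎

## 5. A construction on the frontier

This section proves Theorem 1(b). Write $\operatorname{tail}_k(z)$ for the $\ell_1$ norm of $z$ outside its $k$ largest absolute entries. Note that $\Phi_1$ is increasing in each argument.

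### 5.1. One-batch codes at every density

**Lemma 7 (Stable zero-one codes).** Let $n,k\ge1$ be integers. Let $p,q\ge1$ satisfy $q\le pk$ and $\Phi_1(p,q)\ge\log(n/k)$. There is a zero-one matrix $A$ with $n$ columns, $O(pk)$ rows and $O(qn)$ ones, and a decoder that maps $Az+e$ to a $k$-sparse vector $\widehat z$ with
$$\|\widehat z-z\|_1\le10\Big(\operatorname{tail}_k(z)+\frac{\|e\|_1}{\min\{p,q\}}\Big).$$
The bound holds for all $e$ and all $k$-sparse $z$. If $q\le p$, it holds for all $z$.

*Proof.* *The sparse case $q\le p$.* Hash the columns independently into $D=\lceil48q\rceil$ tables of $\lceil2^{15}kp/q\rceil$ rows each. A fixed set of $f\le4k$ columns meets fewer than $11Df/12$ rows with probability at most
$$2^{Df}\Big(\frac{fq}{2^{15}kp}\Big)^{Df/12}\le\Big(\frac f{4k}\cdot\frac q{2p}\Big)^{4qf}\le\Big(\frac f{4k}\cdot\frac k{8n}\Big)^f .$$
The last step uses $(2p/q)^q\ge\max\{2,n/k\}$. The union bound over all such sets is at most $\sum_{f\ge1}(e/32)^f<1$, so some matrix has no such set.

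The robust null space property of expanders ([11]; [16, Theorem 13.11]) gives, for this expansion and $|J|\le2k$,
$$\|w_J\|_1\le\tfrac14\|w_{J^c}\|_1+\tfrac3{2D}\|Aw\|_1 .$$
Hence
$$\|w\|_1\le\tfrac54\|w_{J^c}\|_1+\tfrac3{2q}\|Aw\|_1\qquad(|J|\le2k).\tag{16}$$

Given $y=Az+e$, let $z'$ minimize $\operatorname{tail}_k(z')+\|y-Az'\|_1/q$. Apply (16) to $z'-z$, with $J$ containing the $k$ largest entries of each vector. This gives
$$\|z'-z\|_1\le3\{\operatorname{tail}_k(z)+\|e\|_1/q\}.$$
Truncating $z'$ to its $k$ largest entries raises the constant to $4$.

If $n\le4k$, then $\lceil\min\{p,q\}\rceil$ stacked identity matrices satisfy (16) with $\min\{p,q\}$ in place of $q$. This proves the lemma for all $p,q$ in that range, so assume $n>4k$.

*The dense case $q>p$.* Put $\rho=q/p\le k$. If $\rho$ is below an absolute constant, use the sparse case with both parameters equal to a large multiple of $p$. We may therefore assume that $\rho$ is large.

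It suffices to construct $A$ such that
$$\|w\|_1\le5\|Aw\|_1/p\quad\text{for all $2k$-sparse }w.\tag{17}$$
The decoder can then minimize $\|y-A\widehat z\|_1$ over $k$-sparse vectors.

Put $h=\lceil k/\sqrt\rho\rceil$. Let $A'$ be the sparse construction for sparsity $h$ and parameters $(8pk/h,\,8p)$. Its hypothesis holds because
$$8p\log(1+\sqrt\rho/2)\ge p\log(1+\rho)+\tfrac12\log\rho\ge\log(n/h).$$
By (16), the matrix $A'$ gives (17) for every $h$-sparse $w$.

Scale any other $2k$-sparse $w$ so that its $h$th largest absolute entry is one. Then (16) gives $\|w\|_1\le\frac52k+\frac3{2p}\|A'w\|_1$, which implies (17) if $\|w\|_1\ge5k$. It remains to find a matrix $A''$ with $\|A''w\|_1\ge pk$ for the scaled vectors of norm at most $5k$.

Give $A''$ $M=\lceil C_0pk\rceil$ rows of independent Bernoulli$(\rho/(2k))$ entries. Round the entries of each remaining $w$ away from zero to multiples of $1/(32\rho)$. The number of resulting vectors $w'$ is at most
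$$\exp\{O(k\log(n/k)+k\log\rho)\}=\exp\{O(pk\log\rho)\}.$$

We use the Kolmogorov–Rogozin inequality [17]. Suppose the $i$th of several independent variables gives mass at most $1-\alpha_i$ to every interval of a given length. Then their sum gives mass $O((\sum_i\alpha_i)^{-1/2})$ to every interval of that length.

Each $w'$ has $h$ entries of magnitude at least one. Each coordinate of $A''w'$ therefore lies in $[-1/4,1/4]$ with probability $O((h\rho/k)^{-1/2})=O(\rho^{-1/4})$. Thus
$$\mathbb P\{\|A''w'\|_1<M/8\}\le2^M\big(C\rho^{-1/4}\big)^{M/2}\le\rho^{-M/16}.$$
A fixed set of $2k$ columns contains more than $2M\rho$ ones with probability at most $e^{-M\rho/3}$.

For large $C_0$, both bounds survive the corresponding unions. Markov's inequality bounds the total number of ones by $O(qn)$. A matrix with all three properties satisfies
$$\|A''w\|_1\ge\frac M8-\frac{2M\rho}{32\rho}=\frac M{16}\ge pk .$$
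Stacking $A'$ and $A''$ proves (17). ∎

### 5.2. Two pools with opposite advantages

Rescale so that $\sigma=1$, and treat the $m$ labels separately in parallel. Let $\theta\in\mathbb R^K$ hold the effects of one label. For any fixed $\eta>0$, we construct an estimate with
$$\mathbb P\{\|(\widehat\theta-\theta)_S\|_1>\eta s\}\le\eta.\tag{18}$$
Select the largest estimate in each block, with the baseline estimated as zero. The loss is then at most $2m\eta s$, except with probability $m\eta$. Since $\varepsilon=s/\sqrt\chi$, a small constant $\eta$ gives a PAC algorithm.

To *hash* a set $U$ into $P$ buckets means to partition it uniformly at random into $\min\{P,|U|\}$ parts whose sizes differ by at most one. Two given blocks then share a bucket with probability at most $1/P$.

A matrix on the buckets with average column weight $O(q)$ uses $O(q|U|)$ settings. We split each row into queries of width at most $b$ and pair each query with a baseline reading. Because $dK\le brs$, a plan with $O(rs)$ rows and $O(dK)$ settings takes $O(rs)$ readings. Its row errors satisfy $\mathbb E\|e\|_1=O(rs)$.

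Put
$$\kappa=\min\{r,d\},\qquad\Lambda_0=1,\qquad\Lambda_j=\min\{s,e^{\Phi_j(r,d)}\}\quad(j\ge1),\qquad k_j=\lceil s/\Lambda_j\rceil .$$
By hypothesis, $\Lambda_B=s$. Starting from $E_0=[K]$, we maintain candidate sets $E_j$ for $j<B$ such that
$$|E_j|\le4K/\Lambda_j,\qquad\Delta_j:=\operatorname{tail}_{k_j}\big(\theta_{[K]\setminus E_j}\big)=O(rs/\kappa).\tag{19}$$
The first bound will hold on every path. The second will fail with probability at most $\eta/2$ over all batches.

Batch $j$ measures two pools, with the following parameters.

| Pool $U$ | $k$ | $p$ | $q$ |
|---|---|---|---|
| $E_{j-1}$ | $s$ | $r$ | $\min\{d\Lambda_{j-1},\,rs\}$ |
| $[K]\setminus E_{j-1}$ | $k_{j-1}$ | $r\Lambda_{j-1}$ | $\kappa$ |

The first pool is small, so each of its blocks can be set often. The second has few large effects, so it has many readings for each of them. The second pool is empty when $j=1$.

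Each nonempty pool satisfies
$$rs\le pk\le2rs,\quad q\le pk,\quad q|U|\le4dK,\quad\min\{p,q\}\ge\kappa,\quad\Phi_1(p,q)\ge\log\Lambda_j.\tag{20}$$
Only the last inequality needs comment. For $j=1$, it follows from $\Phi_1(r,rs)\ge\log s$ and the definition of $\Lambda_1$. For $j\ge2$, monotonicity gives
$$\Phi_1(p,q)\ge\Phi_1(\kappa,\kappa\Lambda_{j-1})=\kappa\log(1+\Lambda_{j-1})\ge\log\Lambda_j .$$

For $j<B$, hash each pool into $P=\lceil C_1s\Lambda_j\rceil$ buckets, where $C_1=8B/\eta$. Let $z$ be the pool's vector of bucket sums. Since $\log(P/k)=O(\log\Lambda_j)$, Lemma 7 applies after multiplying $p$ and $q$ by a common constant.

In the first pool, $z$ is $s$-sparse. In the second, $q\le p$ and $\operatorname{tail}_k(z)\le\Delta_{j-1}$. By Markov's inequality, except with probability $\eta/(4B)$, both decoders have error
$$\|\widehat z-z\|_1=O(\Delta_{j-1}+rs/\kappa).$$

Let $E_j$ be the union of the buckets, from both pools, on which $\widehat z\ne0$. There are at most $2s$ such buckets. Each has at most $2K/(s\Lambda_j)$ blocks, because $s\Lambda_j\le K$. This gives the size bound in (19).

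Call the $k$ largest absolute effects of a pool its *head*. In each pool, the expected number of head entries that share a bucket with another head entry is at most $s^2/P$. Except with probability $2/C_1$, the two pools contain at most $k_j$ such entries in total.

Any other head entry in a discarded bucket has magnitude at most that bucket's decoding error plus its nonhead mass. The total nonhead mass is at most $\Delta_{j-1}$. Hence $\Delta_j$ is at most the sum of the two decoding errors and $2\Delta_{j-1}$. This proves (19) by induction.

### 5.3. The final batch

Condition on $\Delta_{B-1}\le C_2rs/\kappa$, and choose a constant $C_3$ large relative to $C_2$ and $1/\eta$. In the final batch, (20) gives $\Phi_1(p,q)\ge\log s$ for each nonempty pool.

*A pool with $q>p$.* This can only be the first pool. Hash it into $s^3$ buckets. With probability at least $1-1/s$, no two blocks of $S$ share a bucket.

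Apply Lemma 7 with parameters $(2p,2q)$, and average $C_3$ repetitions of the plan. Give every block the estimate of its bucket. If there is no collision, the error on $S\cap U$ is at most $10\|e\|_1/r$. This bound has mean $O(s/\sqrt{C_3})$.

*A pool with $q\le p$.* We use the median estimator of [18]. Hash the pool independently into $D=\lceil C_3q\rceil$ tables of $P=\lceil C_3pk/q\rceil$ buckets. By (20), each bucket has at most $b$ blocks. Average $C_3$ baseline differences for each bucket, and estimate $\theta_i$ by a median of its $D$ bucket averages.

Fix $i\in S\cap U$. The probability that it meets another head entry in at least $D/4$ tables is at most
$$2^D\Big(\frac q{C_3p}\Big)^{D/4}\le\Big(\frac q{2p}\Big)^{C_3q/4}\le e^{-C_3\Phi_1(p,q)/4}\le s^{-8},$$
provided $C_3\ge32$.

Outside this event, at least $D/4$ tables avoid the other head entries and have error at least that of the median. The median's error is then at most $4/D$ times the sum, over all tables, of the absolute noise and the other nonhead mass in the bucket of $i$. Summed over $i\in S\cap U$, this bound has expectation at most
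$$4s\Big(\frac{\operatorname{tail}_k(\theta_U)}P+\sqrt{2/C_3}\Big)\le4s\Big(\frac{C_2}{C_3}+\sqrt{2/C_3}\Big).$$
Here the tail is zero in the first pool, and $P\ge C_3rs/\kappa$ in the second.

For large $C_3$, Markov's inequality gives (18). By (20), every batch has $O(rs)$ rows and $O(dK)$ settings. These counts use only the size bound in (19), so they also hold on failed paths. This completes the proof of Theorem 1. ∎

## 6. Discussion

The two halves of the frontier have different causes. When readings are scarce, a batch multiplies the information about a typical active cell by about $r$. When settings are scarce, it multiplies the evidence against a typical inactive cell by about $d$. The decision is safe only when both quantities reach order $\log s$. The two pools of Section 5 advance them together.

Signed effects are essential to the polynomial loss at setting cost $O(N)$. Suppose $K=s^2$, $m$ is fixed, and the effects are nonnegative and observed without noise. For each label, one pass with $s\log s$ buckets leaves $O(K/\log s)$ candidates. Lemma 7 then recovers all effects in a second batch, with $O(s\log s)$ readings and $O(N)$ settings in total. With both signs, (2) forces $s^{1+\Omega(1)}$ readings for every fixed $B$, and its proof uses no noise. On the benchmark of [1], the capacity alone already forces that many readings.

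Our upper bound keeps $B$, $m$, $\chi$ and $\delta$ fixed, and its decoders search over supports. We have not determined the frontier when these parameters vary with $s$. In particular, Corollary 4(c) shows that order $\log\log s$ batches are necessary for $O(s)$ readings and $O(N)$ settings, and we do not know whether they suffice.
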